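\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\TLp}{\mathrm{TL}^p}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
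\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}

\title{A Wiener Criterion for Laplacian Semi-Supervised Learning\\ with Arbitrary Label Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which sets of labeled points make graph $p$-Laplacian learning well-posed, for every $1<p<\infty$. We work on random geometric graphs over a smooth bounded domain in $\R^d$, $d\geq 2$, with a smooth positive density, $n$ points, and length scale $\eps\to0$ satisfying $n\eps^d\gg\log n$. The label sets may depend on the data and are arbitrary, except that they must not shrink to a point. We prove that the solutions are free of spikes if and only if a Wiener series, built from an explicit capacity, diverges uniformly over the labeled points. If the label sets converge, this is also equivalent to uniform convergence to the solution of a continuum Dirichlet problem. It follows that the number of labels needed does not depend on their geometry. Let $N_n=n\eps^p$, increased by $\log^{d-1}(1/\eps)$ when $p=d$. Every well-posed sequence of label sets has $\gg N_n$ points, and can be thinned to any size $\gg N_n+1$ with a uniformly vanishing change in the solution. At the critical size, labels that do not cluster produce an explicit fidelity term, which is a Robin condition for labels in a boundary layer. The proofs rest on two-sided pointwise potential estimates for the graph $p$-Laplacian.
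\end{abstract}

\section{Introduction}\label{sec:intro}

In semi-supervised learning one is given data $\Omega_n=\{x_1,\dots,x_n\}\subset\R^d$ and the values of a label function $g$ on a subset $\Gamma_n$, and one wishes to predict $g$ on the remaining points. Laplacian learning \cite{ZGL} joins nearby points by edges, with weights given by a kernel $\eta_\eps$ of range of order $\eps$, and returns the minimizer $u_n$ of
\begin{equation}\label{eq:problem}
\cE_n(u)=\frac{1}{n^2\eps^p}\sum_{x,y\in\Omega_n}\eta_\eps(|x-y|)\,|u(x)-u(y)|^p
\qquad\text{subject to } u=g \text{ on }\Gamma_n .
\end{equation}
The original method has $p=2$, and we allow any $1<p<\infty$. The constraint is satisfied by construction, but it may be satisfied in a useless way. The minimizer can jump to the value $g(x)$ at a labeled point $x$ while ignoring that value at nearby points. Such jumps are called spikes. They were observed in \cite{NSZ,ElAlaoui}, and were analyzed for a fixed finite label set by Slep\v{c}ev and Thorpe \cite{ST}.

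Calder, Slep\v{c}ev and Thorpe \cite{CST} asked how many labels prevent spikes, and studied two random models. In the first, each point of a smooth subdomain is labeled with probability $\beta$. In the second, the same is done in a layer of width $\delta\leq\eps$ along the boundary. For $p=2$ they proved uniform convergence when $\beta\gg\eps^2$ and $\beta\delta\gg\eps^2$ respectively, under lower bounds on $\eps$ that include $n\eps^{d+2}\gg\log n$. For all $p>1$ they proved degeneracy when $\beta\ll\eps^p$ and $\beta\delta\ll\eps^p$, provided $n\eps^p\gg\log n$. Well-posedness near the connectivity scale, and for $p\neq2$, was left open.

The two models have quite different geometry, yet in both the threshold is reached at about $n\eps^p$ labels. Label sets met in practice need not resemble either model. They can be drawn along curves, collected in clusters, or chosen after inspecting the graph. This raises two questions. Which property of $\Gamma_n$ decides whether spikes form? And is the count $n\eps^p$ a feature of the two models, or of the method?

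We answer both questions. We attach to each set of vertices an explicit capacity with two parts. One is the nonlinear potential of the continuum theory, cut off below the scale $\eps$. The other is a self-interaction of strength $n\eps^p$ at each vertex. Summing the relative capacities of $\Gamma_n$ in dyadic balls around a point gives a Wiener series. Our results, for random geometric graphs with $n\eps^d\gg\log n$ and label sets that do not shrink to a point, are as follows.
\begin{enumerate}
\item Spikes are absent if and only if the Wiener series diverges uniformly over the labeled points (Theorem~\ref{thm:wiener}). If $\Gamma_n$ converges to a set $F$, this is equivalent to uniform consistency. If moreover $p\leq d$ and $F$ has positive capacity, consistency in $\mathrm{L}^p$ is equivalent to divergence at quasi-every point of $F$ (Theorem~\ref{thm:consistency}).
\item The count $n\eps^p$, with a logarithmic correction when $p=d$, belongs to the method. No placement of labels is well-posed with a bounded multiple of this number. Every well-posed placement can be thinned to any diverging size of larger order, with the same asymptotic predictions (Theorem~\ref{thm:count}).
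\item At the critical count, and under a non-clustering condition, the hard constraints turn into an explicit penalty (Theorem~\ref{thm:critical}). For the boundary model of \cite{CST} this is a Robin condition (Corollary~\ref{cor:robin}, which for $p\geq d$ also assumes $n\eps^p\gg\log^d n$).
\end{enumerate}
The theorems hold for all label sets at once, on an event that depends only on the data. In particular they extend the well-posedness results of \cite{CST} to all $p>1$ and down to the connectivity scale, though without rates (Corollary~\ref{cor:random}).

Much of the literature on few labels modifies the algorithm. Examples are the game-theoretic $p$-Laplacian \cite{CalderGame,CD}, reweighted graphs \cite{CS}, fractional Laplacians \cite{WT} and Poisson learning \cite{CCTS,Bungert}. For the linear equation, large-scale regularity on Poisson point clouds is established in \cite{AV}. We know of no earlier necessary and sufficient condition on general label sets for \eqref{eq:problem}, even when $p=2$.

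Our model is the classical theory of boundary regularity, due to Wiener \cite{Wiener} for $p=2$, and to Maz'ya \cite{Mazya} and Kilpel\"ainen and Mal\'y \cite{KM} for general $p$. There are analogues for the lattice walk \cite{IM} and for fractional operators \cite{KLL}. Penalties created by many small Dirichlet sets are well known in the continuum \cite{CM,DMM}, and have been found for convolution energies with periodic holes \cite{AGL}. The theory of $p$-harmonic functions on graphs of bounded degree \cite{HS} does not apply here, because our degrees diverge. Volume doubling fails at the level of single vertices, and for $p<d$ the indicator of a vertex violates the Sobolev inequality. This failure is the source of the self-interaction term. For $p=2$ it is the effect that makes effective resistances degenerate \cite{vLRH}.

The main tool is a two-sided pointwise estimate for the graph $p$-Laplacian with nonnegative right-hand side (Theorem~\ref{thm:wolff}), which is the analogue of the potential estimate in \cite{KM}. We run De Giorgi's iteration until the level sets are smaller than a ball of radius $\eps$, and then use the equation at a single vertex. The logarithmic estimate is adapted from \cite{DKP}, and the harmonic replacement in annuli comes from \cite{TW,KK}. Neither random walks nor pointwise consistency are needed.

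Section~\ref{sec:main} contains the assumptions and statements. Section~\ref{sec:well} develops the potential theory and proves the positive results. Section~\ref{sec:ill} proves the converses and identifies the critical limit. Section~\ref{sec:conc} concludes, and Appendix~\ref{sec:app} states the results that we quote.

\section{Setting and Main Results}\label{sec:main}

Let $\mu_n=\frac1n\sum_{x\in\Omega_n}\delta_x$, and let $B(x,r)$ denote an open Euclidean ball. We use the following assumptions.
\begin{enumerate}
\item[\bf (A1)] $d\geq2$, $1<p<\infty$, and $\Omega\subset\R^d$ is a bounded connected open set with Lipschitz boundary.
\item[\bf (A2)] $\eta:[0,\infty)\to[0,\infty)$ is non-increasing and continuous at $0$, with $\eta\geq1$ on $[0,1]$ and $\eta=0$ on $[2,\infty)$. We set $\eta_\eps=\eps^{-d}\eta(\cdot/\eps)$.
\item[\bf (A3)] $\Omega_n\subset\Omega$ has $n$ points, and for a constant $\Theta$ independent of $n$,
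\[\Theta^{-1}r^d\leq\mu_n(B(x,r))\leq\Theta r^d\qquad\text{for all }x\in\bO\text{ and }\eps/4\leq r\leq\diam\Omega .\]
\end{enumerate}
These are deterministic. To identify continuum limits we add the sampling assumptions of \cite{CST}.
\begin{enumerate}
\item[\bf (A4)] $\partial\Omega$ is $\mathrm{C}^3$, the points $x_i$ are i.i.d.\ with a density $\rho\in\mathrm{C}^2(\bO)$ that is positive on $\bO$, and $\eps=\eps_n\to0$ with $n\eps_n^d\gg\log n$.
\end{enumerate}
For such samples, Chernoff's inequality and a union bound over a net of balls give {\bf (A3)} with probability at least $1-C\eps^{-d}e^{-cn\eps^d}$. Thus {\bf (A3)} holds almost surely for large $n$ under {\bf (A4)}, and indeed as soon as $n\eps_n^d\geq C\log n$.

Label sets $\Gamma_n\subset\Omega_n$ are nonempty and otherwise arbitrary, and $u_n$ is the solution of \eqref{eq:problem}. We write
\[\alpha=\frac1{p-1},\qquad w_{xy}=\frac{\eta_\eps(|x-y|)}{n^2\eps^p}.\]
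The \emph{potential} of a nonnegative measure $\nu$ on $\Omega_n$, at $x\in\Omega_n$ and up to the scale $r\geq\eps$, is
\begin{equation}\label{eq:wolffdef}
\W^\nu_r(x)=\big(n\eps^p\,\nu(x)\big)^\alpha+\int_\eps^r\big(s^{p-d}\,\nu(B(x,s))\big)^\alpha\frac{\mathrm{d}s}{s}.
\end{equation}
The integral is a truncation of the potential of Hedberg and Wolff \cite{HW}. For a set $A\subset\Omega_n$ contained in a ball of radius $r\geq\eps$, we define the \emph{capacity}
\begin{equation}\label{eq:capdef}
\Cp_r(A)=\sup\big\{\nu(A)\,:\,\nu\geq0,\ \supp\nu\subset A,\ \W^\nu_{4r}\leq1\text{ on }\supp\nu\big\}.
\end{equation}
We call the measures in \eqref{eq:capdef} \emph{admissible}. The scales $2r\leq s\leq4r$ in \eqref{eq:wolffdef} show that $\Cp_r(A)\leq Cr^{d-p}$. Hence replacing $4r$ by a larger fixed multiple of $r$ changes the capacity by a bounded factor. The \emph{Wiener sums} of $\Gamma_n$ at $x\in\bO$ are
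\begin{equation}\label{eq:wienersum}
S_n(x;r,R)=\sum_{j\,:\,r\leq2^{-j}\leq R}\gamma_n(x,2^{-j}),\qquad
\gamma_n(x,s)=\left(\frac{\Cp_s(\Gamma_n\cap B(x,s))}{s^{d-p}}\right)^{\alpha}\leq C .
\end{equation}
They depend only on $n$, $\eps$ and the positions of the labeled points. For $p=2$ and $d\geq3$ the potential is linear in $\nu$, with a kernel comparable on $A\times A$ to $n\eps^2\one_{x=y}+(\eps+|x-y|)^{2-d}$.

\subsection{A criterion for well-posedness}

The first result concerns a single finite graph. A large Wiener sum forces the solution to follow the nearby labels, and a small one lets the surrounding values prevail.

\begin{theorem}[{\bf Local estimates}]\label{thm:local}
Assume {\bf (A1--3)}. There are $C,c,K,r_0>0$, depending only on $p,\Omega,\eta,\Theta$, such that the following hold for all $\Gamma_n$, all $g:\Gamma_n\to\R$, all $x\in\bO$ and $\eps\leq r\leq R\leq r_0$.
\begin{enumerate}[(i)]
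\item If $a\leq g\leq b$ on the nonempty set $\Gamma_n\cap B(x,R)$, then
\[\dist\big(u_n(y),[a,b]\big)\leq C\,e^{-cS_n(x;r,R)}\osc_{\Gamma_n}g\qquad\text{for all }y\in\Omega_n\cap B(x,r).\]
\item Let $R$ be dyadic and $r\leq R/K$. If $g\geq0$ on $\Gamma_n\cap B(x,R)$ and $u_n\geq b\geq0$ on $B(x,R+2\eps)\setminus B(x,R)$, then
\[\max_{\Omega_n\cap B(x,r)}u_n\geq b\,\big(1-CS_n(x;r,R)\big).\]
\end{enumerate}
\end{theorem}

Now let $\eps_n\to0$. We call the sequence $(\Gamma_n)$ \emph{well-posed} if no spikes form, that is, if
\begin{equation}\label{eq:nospikes}
\lim_{r\to0}\ \limsup_{n\to\infty}\ \max_{x,y\in\Omega_n,\ |x-y|<r}|u_n(x)-u_n(y)|=0\qquad\text{for every }g\in\mathrm{C}(\bO).
\end{equation}

\begin{theorem}[{\bf Wiener criterion}]\label{thm:wiener}
Assume {\bf (A1--3)} and $\eps_n\to0$. If
\begin{equation}\label{eq:W}\tag{W}
\lim_{r\to0}\ \liminf_{n\to\infty}\ \min_{x\in\Gamma_n}S_n(x;r,1)=\infty,
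\end{equation}
then $(\Gamma_n)$ is well-posed. Conversely, if $\liminf_n\diam\Gamma_n>0$ and \eqref{eq:W} fails, then \eqref{eq:nospikes} fails for some Lipschitz function $g$.
\end{theorem}

Some condition on the diameter is needed, since $u_n$ is nearly constant when the labels shrink to a point.

To describe the limits, let
\[\cE_\infty(u)=\sigma_\eta\int_\Omega|\nabla u|^p\rho^2\dd x,\qquad\sigma_\eta=\int_{\R^d}\eta(|z|)|z_1|^p\dd z .\]
Let $C_p$ be the Sobolev capacity in $\R^d$. \emph{Quasi-everywhere} (q.e.) means outside a set of $C_p$-capacity zero. For a compact $F\subset\bO$ with $C_p(F)>0$ and Lipschitz $g$, let $u_F$ be the unique minimizer of $\cE_\infty$ among the functions in $\mathrm{W}^{1,p}(\Omega)$ that equal $g$ q.e.\ on $F$. It is the weak solution of
\[\operatorname{div}(\rho^2|\nabla u|^{p-2}\nabla u)=0\ \text{ in }\Omega\setminus F,\qquad u=g\ \text{ on }F,\qquad\partial_{\mathbf n}u=0\ \text{ on }\partial\Omega\setminus F.\]
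The $\TLp$ topology, the usual substitute for $\mathrm{L}^p$ convergence of functions on $\Omega_n$, is recalled in Appendix~\ref{sec:app}.

\begin{theorem}[{\bf Consistency}]\label{thm:consistency}
Assume {\bf (A1,2,4)}. With probability one, the following hold for every sequence $(\Gamma_n)$ that converges in Hausdorff distance to a compact set $F$.
\begin{enumerate}[(i)]
\item Suppose $F$ has at least two points. Then $u_n$ converges uniformly to a function in $\mathrm{C}(\bO)$ for every Lipschitz $g$ if and only if \eqref{eq:W} holds. In that case $C_p(F)>0$ and the limit is $u_F$.
\item Suppose $p\leq d$ and $C_p(F)>0$. Then $u_n\to u_F$ in $\TLp$ for every Lipschitz $g$ if and only if
\begin{equation}\label{eq:Wx}
\lim_{r\to0}\ \liminf_{n\to\infty}S_n(x;r,1)=\infty\qquad\text{for quasi-every }x\in F .
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{The number of labels}

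Define
\[N_n=n\eps_n^p\quad\text{if }p\neq d,\qquad\qquad N_n=n\eps_n^d+\log^{d-1}(1/\eps_n)\quad\text{if }p=d.\]
Under {\bf (A4)} with $p=2$, $N_n$ is comparable to $n\eps_n^2$ in every dimension.

\begin{theorem}[{\bf Label complexity}]\label{thm:count}
Assume {\bf (A1--3)} and $\eps_n\to0$, and let $(\Gamma_n)$ satisfy \eqref{eq:W}.
\begin{enumerate}[(i)]
\item We have $|\Gamma_n|/N_n\to\infty$.
\item Let $M_n\gg N_n+1$. There are subsets $\Gamma_n'\subset\Gamma_n$ that satisfy \eqref{eq:W}, with $|\Gamma'_n|\leq M_n$ for large $n$, whose solutions $u_n'$ satisfy $\max_{\Omega_n}|u_n-u_n'|\to0$ for every $g\in\mathrm{C}(\bO)$.
\end{enumerate}
\end{theorem}

For random labels spread over a set of given dimension, the criterion can be evaluated.
\begin{description}
\item[Model $(F,k)$.] Let $F\subset\bO$ be compact and nonempty, let $0<k\leq d$, and let $\eps_n\leq h_n\to0$. Each $x_i$ is labeled independently with probability $\beta_n(x_i)$, where $\beta_n$ vanishes at distance more than $h_n$ from $F$. Let $m_n=n\int\beta_n\rho\dd x$ be the expected number of labels, and $Q_n=m_n^{-1}n\beta_n\rho\dd x$ their distribution. We assume $m_n\gg\log n$ and, for some $L$,
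\[Q_n(B(y,s))\leq Ls^k\ \ (y\in\R^d,\ s\geq\eps_n),\qquad Q_n(B(x,s))\geq L^{-1}s^k\ \ (x\in F,\ 2h_n\leq s\leq1).\]
\end{description}

\begin{corollary}[{\bf Random labels}]\label{cor:random}
Assume {\bf (A1,2,4)} and {\bf Model $(F,k)$}. If $k>d-p$ and $m_n\gg N_n$, then almost surely $(\Gamma_n)$ is well-posed and $u_n\to u_F$ uniformly for every Lipschitz $g$. Otherwise, almost surely, $(\Gamma_n)$ is not well-posed.
\end{corollary}

\begin{remark}
Model 1 of \cite{CST} has $k=d$ and $m_n\asymp n\beta$, and Model 2 has $k=d-1$ and $m_n\asymp n\beta\delta$. For $p=2$ the corollary gives uniform convergence when $\beta\gg\eps^2$ and $\beta\delta\gg\eps^2$ respectively, for all $n\eps^d\gg\log n$. This was predicted in \cite[Remarks 2.2 and 2.5]{CST}. The corollary also shows that no count of labels is sufficient by itself, short of a positive fraction of the data. For $p=2$ and $d=3$, labeling every point in a tube around a smooth curve is ill-posed, however slowly the tube shrinks.
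\end{remark}

\subsection{The critical labeling rate}

When $|\Gamma_n|$ is of order $n\eps_n^p$ there are spikes, by Theorem~\ref{thm:count}, but the labels need not be forgotten. Weight each label by its degree:
\[\nu_n=\sum_{x\in\Gamma_n}D(x)\delta_x,\qquad D(x)=2\sum_{y\in\Omega_n}w_{xy}.\]

\begin{theorem}[{\bf Critical limit}]\label{thm:critical}
Assume {\bf (A1,2,4)}. With probability one the following holds for every $(\Gamma_n)$. Suppose that $\nu_n$ converges weakly on $\bO$ to a finite measure $\nu\neq0$, and that
\begin{equation}\label{eq:kato}
\lim_{r\to0}\ \limsup_{n\to\infty}\ \max_{x\in\Omega_n}\int_{\eps_n}^r\big(s^{p-d}\nu_n(B(x,s))\big)^\alpha\frac{\mathrm{d}s}{s}=0 .
\end{equation}
Then for every $g\in\mathrm{C}(\bO)$, $u_n$ converges in $\TLp$ to the unique minimizer in $\mathrm{W}^{1,p}(\Omega)$ of
\[\mathcal{J}(u)=\cE_\infty(u)+\int_{\bO}|u-g|^p\dd\nu .\]
\end{theorem}

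\begin{corollary}[{\bf Robin condition}]\label{cor:robin}
Assume {\bf (A1,2,4)}, and if $p\geq d$ assume also $n\eps_n^p\gg\log^dn$. Label each point within distance $\delta_n\leq\eps_n$ of $\partial\Omega$ independently with probability $\beta_n$. Suppose that $\beta_n\delta_n/\eps_n^p\to\kappa\in(0,\infty)$ and $\delta_n/\eps_n\to\tau\in[0,1]$. Then almost surely, for every $g\in\mathrm{C}(\bO)$, $u_n$ converges in $\TLp$ to the weak solution of
\[\left\{\begin{aligned}
\operatorname{div}(\rho^2|\nabla u|^{p-2}\nabla u)&=0&&\text{in }\Omega,\\
\sigma_\eta|\nabla u|^{p-2}\partial_{\mathbf n}u+2\kappa a_\tau|u-g|^{p-2}(u-g)&=0&&\text{on }\partial\Omega,
\end{aligned}\right.
\qquad a_\tau=\int_0^1\!\!\int_{\{z_d>-t\tau\}}\eta(|z|)\dd z\dd t .\]
\end{corollary}

\section{The Well-Posed Case}\label{sec:well}

We assume {\bf (A1--3)} throughout. The constants $C,K$ are large and $c,r_0$ are small. They depend only on $p,\Omega,\eta,\Theta$ and may change between statements, while numbered constants are fixed. We write $\cE=\cE_n$, $\mu=\mu_n$ and $B_s=B(x,s)$ for a center $x\in\bO$. In statements about functions on the graph, balls are intersected with $\Omega_n$. In Sections~\ref{sec:graph} and~\ref{sec:potential} the radius satisfies $\eps\leq r\leq r_0$.

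\subsection{Estimates on geometric graphs}\label{sec:graph}

By {\bf (A1--3)} the graph is connected, its edges are shorter than $2\eps$, and
\[n\eps^d\geq c,\qquad c\leq n\eps^pD(y)\leq C\quad\text{for all }y\in\Omega_n .\]
For an ordered pair $(y,z)$ write $\nabla f=f(y)-f(z)$ and $\bar f=\max\{f(y),f(z)\}$. Let $\cE(f;U)$ be the part of $\cE(f)$ that comes from pairs in $U\times U$. With $\Phi(t)=|t|^{p-2}t$, set
\[\cL v(y)=2\sum_zw_{yz}\Phi(v(y)-v(z)),\qquad\cE(v,\phi)=\sum_{y,z}w_{yz}\Phi(\nabla v)\nabla\phi=\sum_y\phi(y)\cL v(y).\]
We call $v$ \emph{harmonic}, \emph{superharmonic} or \emph{subharmonic} where $\cL v=0$, $\cL v\geq0$ or $\cL v\leq0$. Thus $u_n$ is harmonic off $\Gamma_n$.

We use the following elementary facts.
\begin{itemize}
\item Dirichlet problems for $\cL$ on a set $U\subsetneq\Omega_n$ are uniquely solvable, by strict convexity.
\item If $\cL u\leq\cL v$ on $U\subsetneq\Omega_n$, and $u\leq v$ at the neighbors of $U$ outside $U$, then $u\leq v$ on $U$. This comparison principle follows by testing with $(u-v)_+\one_U$.
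\item The function $(v-k)_+$ is subharmonic wherever $v$ is subharmonic or $v\leq k$.
\item If $T$ is non-decreasing and $1$-Lipschitz, then $|\nabla(T\circ v)|^p\leq\Phi(\nabla v)\nabla(T\circ v)$ on every edge.
\item If $f\geq0$ and $\phi$ is Lipschitz, then $\sum w_{yz}\bar f^{\,p}|\nabla\phi|^p\leq C\operatorname{Lip}(\phi)^p\int_Uf^p\dd\mu$, where $U$ is the $2\eps$-neighborhood of $\{\phi\neq0\}$. In particular a cutoff function at scale $r$ has energy at most $Cr^{d-p}$.
\end{itemize}

The first lemma replaces the Sobolev inequality. The term $\eps^p$ accounts for spikes.

\begin{lemma}\label{lem:poincare}
There is $K_0$ such that for every $f$ there is $b\in\R$ with
\begin{equation}\label{eq:P}
\int_E|f-b|^p\dd\mu\leq C\big(r^{p-1}\mu(E)^{1/d}+\eps^p\big)\,\cE(f;B_{K_0r})\qquad\text{for all }E\subset B_r .
\end{equation}
If $\mu(\{f=0\}\cap B_r)\geq\theta r^d$, then \eqref{eq:P} holds with $b=0$ and a constant depending on $\theta$. If $f$ vanishes outside $E\subset B_r$, then
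\begin{equation}\label{eq:FK}
\int|f|^p\dd\mu\leq C\big(r^{p-1}\mu(E)^{1/d}+\eps^p\big)\cE(f)\leq Cr^p\cE(f).
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\Omega$ define
\[\tilde f(z)=\sum_{y\in\Omega_n}\psi(z,y)f(y),\qquad\psi(z,y)=\frac{(\eps/2-|z-y|)_+}{\sum_{y'\in\Omega_n}(\eps/2-|z-y'|)_+}.\]
By {\bf (A3)}, $\psi+\eps|\nabla_z\psi|\leq C/(n\eps^d)$. Since $\sum_y\psi(z,y)=1$, the Euclidean gradient of $\tilde f$ is
\[\nabla\tilde f(z)=\sum_{y,y'}\nabla_z\psi(z,y)\,\psi(z,y')\,(f(y)-f(y')).\]
Only pairs with $|y-y'|\leq\eps$ occur. Jensen's inequality and integration in $z$ give $\int_{\Omega\cap B_s}|\nabla\tilde f|^p\dd z\leq C\cE(f;B_{s+\eps})$.

Let $\chi=d/(d-1)$. The local Sobolev--Poincar\'e inequality in the Lipschitz domain $\Omega$ now provides $b$ with
\[\|\tilde f-b\|^p_{\mathrm{L}^{\chi p}(\Omega\cap B_{2r})}\leq Cr^{p-1}\cE(f;B_{K_0r}).\]
For $y\in\Omega_n$ let $f^*(y)$ be the mean of $\tilde f$ over $\Omega\cap B(y,\eps/2)$. By Jensen's inequality and {\bf (A3)}, the same bound holds for $\|f^*-b\|^p_{\mathrm{L}^{\chi p}(B_r,\mu)}$. Also, $f^*(y)$ is a convex combination of the values of $f$ in $B(y,\eps)$, with weights at most $C/(n\eps^d)$. Hence $\int_{B_r}|f-f^*|^p\dd\mu\leq C\eps^p\cE(f;B_{2r})$. H\"older's inequality on $E$ gives \eqref{eq:P}.

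For the second claim, \eqref{eq:P} with $E=\{f=0\}\cap B_r$ gives $|b|^p\leq C\theta^{-1}r^{p-d}\cE(f;B_{K_0r})$, and every $E\subset B_r$ satisfies $\mu(E)\leq Cr^{d-1}\mu(E)^{1/d}$. For \eqref{eq:FK}, apply the second claim in $B_{3r}$. Indeed $f$ vanishes on $B(z,r)$ for a point $z\in\bO$ with $|z-x|=2r$.
\end{proof}

\begin{lemma}\label{lem:cacc}
Let $\phi\geq0$.
\begin{enumerate}[(i)]
\item If $f\geq0$ is subharmonic on $\{\phi>0\}$, then
\[\cE(f\phi)+\sum w_{yz}\bar\phi^{\,p}|\nabla f|^p\leq C\sum w_{yz}\bar f^{\,p}|\nabla\phi|^p.\]
\item If $v$ is superharmonic on $\{\phi>0\}$, and positive on this set and its neighbors, then $\cE(\log v;\{\phi=1\})\leq C\cE(\phi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider an edge on which $f$, or $v$, takes the values $a\geq b$. Let $s,t$ be the corresponding values of $\phi$.

(i) We have $as^p-bt^p\geq(a-b)\bar\phi^{\,p}-pa\bar\phi^{\,p-1}|s-t|$. By Young's inequality,
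\[(a-b)^{p-1}(as^p-bt^p)\geq\tfrac12(a-b)^p\bar\phi^{\,p}-Ca^p|s-t|^p.\]
Sum over the edges, and use $\cE(f,f\phi^p)\leq0$ and $|as-bt|\leq(a-b)\bar\phi+a|s-t|$.

(ii) Put $\zeta=b/a\in(0,1]$. Apart from its weight, the edge contributes to $\cE(v,\phi^pv^{1-p})\geq0$ the amount
\[(1-\zeta)^{p-1}(s^p-t^p)-t^p(1-\zeta)^{p-1}(\zeta^{1-p}-1).\]
Now $(1-\zeta)^{p-1}(\zeta^{1-p}-1)\geq c|\log\zeta|^p$, as one sees by letting $\zeta\to0$ and $\zeta\to1$. Also $s^p-t^p\leq C(t^{p-1}|s-t|+|s-t|^p)$ and $1-\zeta\leq\min\{1,|\log\zeta|\}$. By Young's inequality the contribution is at most $C|s-t|^p-ct^p|\log\zeta|^p$. Sum over the edges.
\end{proof}

The next lemma handles the scales below $\eps$.

\begin{lemma}\label{lem:vertex}
Let $y\in\Omega_n$. If $v\geq0$ on $B(y,5\eps)$ and $v$ is superharmonic on $B(y,3\eps)$, then for some vertex $z\in B(y,2\eps)$,
\[c\,n\eps^p\cL v(y)\leq v(y)^{p-1}\leq C\,n\eps^p\cL v(y)+C\min_{B(z,\eps/2)}v^{p-1}.\]
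\end{lemma}

\begin{proof}
For $a,b\geq0$ we have $2^{1-p}a^{p-1}-2b^{p-1}\leq\Phi(a-b)\leq2a^{p-1}-2^{1-p}b^{p-1}$. Hence, for each vertex $y'\in B(y,3\eps)$,
\[c\,v(y')^{p-1}-\frac C{\eps^d}\int_{B(y',2\eps)}v^{p-1}\dd\mu\ \leq\ n\eps^p\cL v(y')\ \leq\ Cv(y')^{p-1}-\frac c{\eps^d}\int_{B(y',\eps)}v^{p-1}\dd\mu .\]
The right inequality at $y'=y$ gives the first claim. Cover the vertices of $B(y,2\eps)$ by boundedly many balls $B(z,\eps/2)$ centered at such vertices. The right inequality, used at the minimum point of $v$ in $B(z,\eps/2)$, gives $\eps^{-d}\int_{B(z,\eps/2)}v^{p-1}\dd\mu\leq C\min_{B(z,\eps/2)}v^{p-1}$. Insert this into the left inequality at $y'=y$.
\end{proof}

\begin{lemma}\label{lem:degiorgi}
For each $\tau\in(0,1)$ there is $\theta_0>0$ with the following property. Let $x\in\Omega_n$ and $r\geq8\eps$. If $v\leq1$ is subharmonic on $B_r$ and $\mu(\{v>0\}\cap B_r)\leq\theta_0r^d$, then $v(x)<\tau$.
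\end{lemma}

\begin{proof}
Suppose $v(x)\geq\tau$, and define $\xi$ by $\mu(\{v>\tau/2\}\cap B_{r/4})=\xi\eps^d$. All neighbors of $x$ lie in $B_{r/4}$, so
\[0\geq n\eps^p\cL v(x)\geq2(\Theta^{-1}-\xi)(\tau/2)^{p-1}-C\xi .\]
Thus $\xi\geq\xi_0$ for some $\xi_0>0$ depending on $\tau$. Put
\[s_j=(1+2^{-j})\frac r4,\qquad k_j=(1-2^{-j})\frac\tau2,\qquad Y_j=r^{-d}\mu(\{v>k_j\}\cap B_{s_j}).\]
We have just shown that
\begin{equation}\label{eq:Ylower}
Y_j\geq\xi_0(\eps/r)^d\qquad\text{for all }j\geq0.
\end{equation}
We prove by induction that $Y_j\leq\theta_04^{-jpd}$ if $\theta_0$ is small, which contradicts \eqref{eq:Ylower}.

The case $j=0$ is the hypothesis. If the bound holds for $j$, then \eqref{eq:Ylower} gives $\eps/r\leq(\theta_0/\xi_0)^{1/d}4^{-jp}\leq2^{-j}/32$, that is, $s_j-s_{j+1}\geq4\eps$. So there is a cutoff $\phi$, equal to $1$ on $B_{s_{j+1}}$, with $\operatorname{Lip}(\phi)\leq C2^j/r$, such that the $2\eps$-neighborhood of $\{\phi>0\}$ lies in $B_{s_j}$. For $f=(v-k_j)_+$, Lemma~\ref{lem:cacc}(i) gives $\cE(f\phi)\leq C2^{jp}r^{d-p}Y_j$. Applying \eqref{eq:FK} to $f\phi$, and then \eqref{eq:Ylower}, we get
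\[Y_{j+1}\leq C_\tau4^{jp}\big(Y_j^{1/d}+(\eps/r)^p\big)Y_j\leq C_\tau'4^{jp}Y_j^{1+1/d}.\]
The induction closes when $C'_\tau\theta_0^{1/d}\leq4^{-pd}$.
\end{proof}

From now on $q=(p-1)/2$.

\begin{lemma}\label{lem:growth}
\begin{enumerate}[(i)]
\item There is $K$, and for each $\theta>0$ there is $c_\theta>0$, with the following property. If $v$ is nonnegative and superharmonic on $B_{Kr}$ and $\mu(\{v\geq t\}\cap B_r)\geq\theta r^d$, then $v\geq c_\theta t$ on $B_r$.
\item If $x\in\Omega_n$, $v\geq0$ on $B_{6r}$ and $v$ is harmonic on $B_{4r}$, then $v(x)^q\leq Cr^{-d}\int_{B_{4r}}v^q\dd\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $t=1$ and $\sigma\in(0,1/2)$, and let $f=(-\log(v+\sigma))_+$. Lemma~\ref{lem:cacc}(ii) gives $\cE(f;B_{9K_0r})\leq Cr^{d-p}$. Since $f=0$ on $\{v\geq1\}$, Lemma~\ref{lem:poincare} gives $\int_{B_{9r}}f^p\dd\mu\leq C_\theta r^d$. Hence
\[\mu(\{v<\sigma\}\cap B_{9r})\leq C_\theta r^d|\log(2\sigma)|^{-p}.\]
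For small $\sigma$, Lemma~\ref{lem:degiorgi} with $\tau=1/2$ applies to $1-v/\sigma$ in $B(y,8r)$, for each vertex $y\in B_r$. It gives $v(y)\geq\sigma/2$.

(ii) We may assume $v(x)>0$. Let the vertex $y\in B_r$ maximize $(r-|y-x|)^dv(y)^q$, and put $s=r-|y-x|$. It suffices to show $s^dv(y)^q\leq C\int_{B_{4r}}v^q\dd\mu$. If $s<16\eps$, this follows from Lemma~\ref{lem:vertex}, which gives $v\geq cv(y)$ on a ball of radius $\eps/2$. If $s\geq16\eps$, note that $v\leq2^{d/q}v(y)$ on $B(y,s/2)$. Lemma~\ref{lem:degiorgi}, applied there to $2^{-d/q}(v/v(y)-1/2)$ with $\tau=2^{-1-d/q}$, shows that $v>v(y)/2$ on a subset of measure at least $cs^d$.
\end{proof}

Suppose $u$ is harmonic on $B_{Kr}$. One of the functions $u-\min_{B_{Kr}}u$ and $\max_{B_{Kr}}u-u$ is at least $\frac12\osc_{B_{Kr}}u$ on half of $B_r$. So Lemma~\ref{lem:growth}(i) gives $\osc_{B_r}u\leq(1-c)\osc_{B_{Kr}}u$. By iteration,
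\begin{equation}\label{eq:holder}
\osc_{B_r}u\leq C(r/R)^c\osc_{B_R}u\qquad\text{if $u$ is harmonic on $B_R$ and }\eps\leq r\leq R\leq r_0 .
\end{equation}

\subsection{Potential bounds}\label{sec:potential}

\begin{lemma}\label{lem:flux}
Let $\nu\geq0$ be supported in $B_r$, and put $t_0=(r^{p-d}\nu(B_r))^\alpha$. Let $h$ solve $\cL h=\nu$ on $B_{14r}$, with $h=0$ elsewhere. Then
\begin{equation}\label{eq:weak}
\mu(\{h\geq t\})\leq Cr^d(t_0/t)^{p-1}\qquad\text{for }t>0.
\end{equation}
Moreover, there is a power of two $K_1$ such that $\min_{B_r}v\geq ct_0$ whenever $v$ is superharmonic and $v\geq h$ on $B_{K_1r}$.
\end{lemma}

\begin{proof}
Let $m=\nu(B_r)$, which we may assume is positive. By comparison $h\geq0$. We have
\[\cE(h\wedge t)\leq\cE(h,h\wedge t)\leq tm,\]
and \eqref{eq:weak} follows from \eqref{eq:FK}.

Let $\phi$ be a cutoff equal to $1$ on $B_{7r}$ and to $0$ outside $B_{8r}$. Edges with $\nabla\phi\neq0$ lie in $B_{10r}\setminus B_{5r}$. If $M$ is the maximum of $h$ on this annulus, then H\"older's inequality gives
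\[m=\cE(h,\phi)=\cE(h\wedge M,\phi)\leq(Mm)^{1-1/p}(Cr^{d-p})^{1/p}.\]
Thus $M\geq ct_0$. Lemma~\ref{lem:growth}(ii), at a point where $M$ is attained, gives $\int h^q\dd\mu\geq cr^dt_0^q$. By \eqref{eq:weak} and {\bf (A3)}, the sets $\{h>Tt_0\}$ and $\{h<t_0/T\}$ contribute at most $CT^{-q}r^dt_0^q$ to this integral. For a large constant $T$ we conclude that $\mu(\{h\geq t_0/T\})\geq cr^d$. Now apply Lemma~\ref{lem:growth}(i) to $v$ with radius $14r$.
\end{proof}

For $A\subset B_r$ define the variational capacity
\[\cp(A;B_r)=\min\{\cE(h)\,:\,h=1\text{ on }A,\ h=0\text{ outside }B_{14r}\}.\]
We call the minimizer $h_A$ the \emph{equilibrium potential} of $A$. It satisfies $0\leq h_A\leq1$. The restriction of $\cL h_A$ to $B_{14r}$ is nonnegative, is supported on $A$, and has mass $\cE(h_A,h_A)=\cp(A;B_r)$.

Let $v$ be nonnegative and superharmonic on $B_{K_1r}$, with $v\geq t>0$ on $A$. By comparison $v\geq th_A$ there, so Lemma~\ref{lem:flux} gives
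\begin{equation}\label{eq:caplower}
\min_{B_r}v\geq ct\,\big(r^{p-d}\cp(A;B_r)\big)^\alpha .
\end{equation}
Take $A=\{v\geq t\}\cap B_r$. Since $\mu(A)\leq Cr^p\cp(A;B_r)$ by \eqref{eq:FK}, we get $\mu(A)\leq Cr^d(\min_{B_r}v/t)^{p-1}$. Integration in $t$ yields the weak Harnack inequality
\begin{equation}\label{eq:wh}
\int_{B_r}v^q\dd\mu\leq Cr^d\min_{B_r}v^q .
\end{equation}

We can now prove the main estimate.

\begin{theorem}\label{thm:wolff}
There is $K$ with the following property. Let $u\geq0$ and $\nu=\cL u\geq0$ on $B_{Kr}$. If $x\in\Omega_n$, then
\begin{equation}\label{eq:wolff}
c\,\W^\nu_r(x)\leq u(x)\leq C\min_{B_r}u+C\,\W^\nu_{Kr}(x).
\end{equation}
Moreover, for any $x\in\bO$ and $\eps\leq\varrho\leq r$,
\begin{equation}\label{eq:wolfftrunc}
\min_{B_\varrho}u\leq C\min_{B_r}u+C\int_\varrho^{Kr}\big(s^{p-d}\nu(B_s)\big)^\alpha\frac{\mathrm{d}s}s .
\end{equation}
\end{theorem}

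\begin{proof}
Write $\lambda(s)=\min_{B_s}u$ and $\omega(s)=(s^{p-d}\nu(B_s))^\alpha$. The proof has three steps.

1. \emph{The lower bound.} Let $\eps\leq s\leq r$. By comparison, $u-\lambda(K_1s)$ dominates on $B_{K_1s}$ the function $h$ of Lemma~\ref{lem:flux} with source $\nu\one_{B_s}$. Hence $\lambda(s)-\lambda(K_1s)\geq c\,\omega(s)$. The integral of the left side against $\mathrm{d}s/s$ over $[\eps,r]$ telescopes, and is at most $\lambda(\eps)\log K_1\leq Cu(x)$. The first term of $\W^\nu_r(x)$ is at most $Cu(x)$ by Lemma~\ref{lem:vertex}.

2. \emph{Comparison of nearby scales.} Let $K_2=13K_1$. We claim that for $\eps\leq s'\leq s\leq r$,
\begin{equation}\label{eq:step}
\lambda(s')-\lambda(K_2s)\leq C_0\big(\lambda(s)-\lambda(K_2s)\big)+C(s/s')^{d\alpha}\,\omega(13s),
\end{equation}
where $C_0\geq1$ does not depend on $s/s'$.

Put $v=u-\lambda(K_2s)$. Let $\tilde v$ be harmonic on $U=B_{13s}\setminus B_s$ and equal to $v$ elsewhere. By comparison, $\tilde v\leq v$ everywhere and $\tilde v\geq0$ on $B_{K_2s}$. Consequently $\cL\tilde v\geq\cL v$ outside $U$. Both $\cL\tilde v$ and $\cL v$ sum to zero over $\Omega_n$, so the sum of $\cL\tilde v-\cL v$ over the complement of $U$ equals $\nu(U)$. Therefore
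\[\cL\tilde v\geq0\ \text{ on }B_s,\qquad\sum_{y\in B_s}\cL\tilde v(y)\leq\nu(B_{13s}).\]
Lemma~\ref{lem:growth}(ii) for $\tilde v$, followed by \eqref{eq:wh} for $v$ on $B_{13s}$, gives
\[\tilde v\leq M:=C_0\min_{B_s}v\qquad\text{on }B_{9s}\setminus B_{5s}.\]
Let $T=\min_{B_{s'}}v-M$. We may assume $T>0$. Set $f=\min\{(\tilde v-M)_+,T\}\one_{B_{5s}}$. Every edge with $\nabla f\neq0$ lies in $B_{9s}$, where $f$ is a truncation of $\tilde v$. Hence
\[\cE(f)\leq\cE(\tilde v,f)\leq T\nu(B_{13s}).\]
Since $f=T$ on $B_{s'}$, \eqref{eq:FK} gives $T^p(s')^d\leq Cs^p\,T\nu(B_{13s})$. This is \eqref{eq:step}.

3. \emph{The upper bound.} Let $s_j=K_2^{-j}r$, and let $J$ be the last index with $s_J\geq\varrho$. Put $\lambda_j=\lambda(s_{\min\{j,J\}})$ for $j\geq-1$. This sequence is nonnegative and non-decreasing. Fix an integer $k\geq2C_0$. By \eqref{eq:step},
\begin{equation}\label{eq:rec}
\lambda_{j+k}-\lambda_{j-1}\leq C_0(\lambda_j-\lambda_{j-1})+C\omega(13s_j),\qquad0\leq j\leq J .
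\end{equation}
Sum over $j$. Each increment $\lambda_i-\lambda_{i-1}$ with $k\leq i\leq J$ occurs $k+1$ times on the left, so
\[(k+1)(\lambda_J-\lambda_{k-1})\leq C_0\lambda_J+C\sum_{j=0}^J\omega(13s_j).\]
The term $C_0\lambda_J$ can be absorbed. The case $j=0$ of \eqref{eq:rec} gives $\lambda_{k-1}\leq C_0\lambda_0+C\omega(13r)$. Since $\omega(s)\leq C\int_s^{2s}\omega(t)\,\mathrm{d}t/t$, we find that $\lambda_J$ is bounded by the right side of \eqref{eq:wolfftrunc}. Lemma~\ref{lem:growth}(i) in $B_{s_J}$ gives $\lambda(\varrho)\leq C\lambda_J$, and \eqref{eq:wolfftrunc} follows.

Finally, Lemma~\ref{lem:vertex} and Lemma~\ref{lem:growth}(i) in $B_{3\eps}$ give $u(x)\leq C(n\eps^p\nu(x))^\alpha+C\lambda(\eps)$. Together with \eqref{eq:wolfftrunc} for $\varrho=\eps$, this proves \eqref{eq:wolff}.
\end{proof}

\begin{proposition}\label{prop:cap}
For every $A\subset B_r$ we have $c\Cp_r(A)\leq\cp(A;B_r)\leq C\Cp_r(A)$.
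\end{proposition}

\begin{proof}
Let $K$ be as in Theorem~\ref{thm:wolff}. For the upper bound, let $\nu$ be the restriction of $\cL h_A$ to $A$. It suffices to show $\W^\nu_{4r}(y)\leq C$ for $y\in A$. The first term of the potential is bounded by Lemma~\ref{lem:vertex}. The scales $s\leq r/K$, if there are any, are controlled by the lower bound in \eqref{eq:wolff}. The remaining scales are controlled by $\nu(A)=\cp(A;B_r)\leq Cr^{d-p}$.

For the lower bound, let $\nu$ be admissible and let $h$ be as in Lemma~\ref{lem:flux}. Then $t_0\leq C$. By \eqref{eq:weak}, the minimum of $h$ over any set of measure at least $cr^d$ is bounded. It follows that $h\leq C$ on $\supp\nu$. This uses \eqref{eq:wolff} with radius $r/K$ if $r/K\geq\eps$, and Lemma~\ref{lem:vertex} otherwise. Hence $\cE(h)=\sum h\nu\leq C\nu(A)$, and
\[\nu(A)=\cE(h,h_A)\leq\big(C\nu(A)\big)^{1-1/p}\cp(A;B_r)^{1/p}.\qedhere\]
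\end{proof}

\subsection{Proofs of the well-posedness results}\label{sec:wellproofs}

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
The function $f=(u_n-b)_+$ is subharmonic on $B_R$, vanishes on $\Gamma_n\cap B_R$, and is at most $\osc_{\Gamma_n}g$. Let $M(s)=\max_{B_s}f$. For $r\leq s\leq R/K_1$ we claim that
\[M(s)\leq e^{-c\gamma_n(x,s)}M(K_1s).\]
This is trivial if $M(K_1s)=0$. Otherwise it follows from Proposition~\ref{prop:cap} and \eqref{eq:caplower}, applied to $1-f/M(K_1s)$ with $A=\Gamma_n\cap B_s$.

Write $K_1=2^l$. Split the scales $s=2^{-j}\in[r,R/K_1]$ according to $j$ modulo $l$, and multiply the inequalities along the class with the largest sum of $\gamma_n(x,s)$. This gives $M(r)\leq e^{-cS_n(x;r,R/K_1)/l}\osc_{\Gamma_n}g$. Since $\gamma_n\leq C$, the omitted scales cost a constant factor. The same argument applies to $(a-u_n)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiener}, sufficiency]
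Let $\tau>0$, and choose $R\leq r_0$ such that $g$ oscillates by at most $\tau$ on balls of radius $R$. Since $\gamma_n\leq C$, condition \eqref{eq:W} also holds for $S_n(x;r,R)$. By Theorem~\ref{thm:local}(i) there is $r_1>0$ such that $\osc_{B(x,r_1)}u_n\leq3\tau$ for all $x\in\Gamma_n$ and all large $n$. A vertex $y$ is either within $r_1/2$ of a label, or $u_n$ is harmonic on $B(y,r_1/2)$ and \eqref{eq:holder} applies. Hence the limit in \eqref{eq:nospikes} is at most $3\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}, sufficiency]
We work on the event where {\bf (A3)} holds for large $n$ and Proposition~\ref{prop:gamma} applies. Let $g$ be Lipschitz. Then $u_n$ is bounded and $\cE_n(u_n)\leq\cE_n(g)\leq C$. So every subsequence has a further subsequence that converges in $\TLp$ to some $u\in\mathrm{W}^{1,p}(\Omega)$.

Under \eqref{eq:W}, property \eqref{eq:nospikes} and the Arzel\`a--Ascoli argument show that the convergence is uniform, that $u\in\mathrm{C}(\bO)$, and that $u=g$ on $F$. Under \eqref{eq:Wx}, Theorem~\ref{thm:local}(i) gives
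\[\lim_{r\to0}\limsup_{n\to\infty}\max_{B(x,r)}|u_n-g(x)|=0\qquad\text{for quasi-every }x\in F.\]
The averages of $u$ around such a point tend to $g(x)$. In both cases, therefore, $u=g$ q.e.\ on $F$.

Let $v\in\mathrm{W}^{1,p}(\Omega)$ equal $g$ q.e.\ on $F$. By (C2) in Appendix~\ref{sec:app}, $v$ is the $\mathrm{W}^{1,p}$ limit of Lipschitz functions $v_j$ that equal $g$ near $F$. Each $v_j$ satisfies the constraint in \eqref{eq:problem} for large $n$, so
\[\cE_\infty(u)\leq\liminf_n\cE_n(u_n)\leq\limsup_n\cE_n(v_j)\leq\cE_\infty(v_j).\]
Letting $j\to\infty$ gives $\cE_\infty(u)\leq\cE_\infty(v)$. In case (i), $C_p(F)=0$ would allow $v=0$ and force $u$ to be constant, which is impossible when $g$ is not constant on $F$. Thus $C_p(F)>0$ in both cases. Hence $u=u_F$, and the whole sequence converges.
\end{proof}

The two remaining proofs use that $n\eps^d\geq c$ implies
\begin{equation}\label{eq:atom}
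(n\eps^p)^\alpha+\int_\eps^4s^{(p-d)\alpha}\frac{\mathrm{d}s}s\leq\Lambda^\alpha,\qquad\text{where }\Lambda=C(N_n+1).
\end{equation}
By a \emph{cube} we mean a cube of the nested dyadic grids with side lengths $2^i\eps$, $i\geq0$.

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
We first thin a single set. Let $A\neq\emptyset$ lie in a ball of radius $r\in[\eps,1]$. We claim that some nonempty $A'\subset A$ satisfies
\begin{equation}\label{eq:thin}
|A'|\leq C\Lambda r^{d-p},\qquad\Cp_r(A')\geq c\Cp_r(A).
\end{equation}
By \eqref{eq:atom}, an atom of mass $1/\Lambda$ is admissible. So there is an admissible $\nu$ with $\nu(A)\geq\max\{1/\Lambda,\frac12\Cp_r(A)\}$. Enumerate $\supp\nu$ as $y_1,y_2,\dots$ so that the points of each cube are consecutive. With $t_j=\nu(y_1)+\dots+\nu(y_j)$, set
\[\nu'(y_j)=\Lambda^{-1}\big(\lfloor\Lambda t_j\rfloor-\lfloor\Lambda t_{j-1}\rfloor\big),\qquad A'=\supp\nu'.\]
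Then $\nu'(A)\geq\nu(A)/2$ and $|A'|\leq\Lambda\nu(A)$. On points and on cubes, $\nu'\leq\nu+1/\Lambda$. Hence $\nu'(B(y,s))\leq\nu(B(y,Cs))+C/\Lambda$ for $s\geq\eps$. By \eqref{eq:atom} we get $\W^{\nu'}_{4r}\leq C$ on $A'$, which proves \eqref{eq:thin}.

For each dyadic $s\in[r_n,1/4]$ and each $z$ in a maximal $s$-separated subset of $\bO$, apply \eqref{eq:thin} to $\Gamma_n\cap B(z,2s)$ if this set is nonempty. Let $\Gamma_n'$ be the union of the resulting sets. Its size is at most $\Lambda$ times a function of $r_n$, so $|\Gamma_n'|\leq M_n$ if $r_n\to0$ slowly enough. Every ball $B(x,s)$ satisfies $B(x,s)\subset B(z,2s)\subset B(x,4s)$ for some such $z$. The Wiener terms of $\Gamma_n'$ therefore satisfy $\gamma_n'(x,4s)\geq c\gamma_n(x,s)$, and $(\Gamma_n')$ satisfies \eqref{eq:W}.

Every point of $\Gamma_n$ lies within $4r_n$ of $\Gamma_n'$. So \eqref{eq:nospikes} for $u_n'$ gives $\max_{\Gamma_n}|u_n'-g|\to0$. Both $u_n$ and $u_n'$ are harmonic off $\Gamma_n$, and the comparison principle finishes the proof.
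\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}, sufficiency]
Constants may now depend on $k$ and $L$. Fix $x\in F$ and a dyadic $r\leq1$. Let $A=\Gamma_n\cap B(x,r/2)$ and $\ell=|A|$. Since $m_n\gg\log n$, Chernoff's inequality gives $\ell\geq cm_nr^k$ for large $n$, almost surely. Using finite nets of $F$, we see in particular that $\Gamma_n\to F$ almost surely. Given the indices of the points of $A$, these points are i.i.d., and their law gives mass at most $C(s/r)^k$ to a cube of side $s$.

Suppose $k>d-p$ and $m_n\gg N_n$. Choose $k'$ with $\max\{d-p,0\}<k'<k$, and a large constant $H$. Reveal the points of $A$ one at a time. Call a cube of side $s\leq4r$ \emph{full} if it contains at least $H\ell(s/r)^{k'}$ retained points, and retain the new point unless it lies in a full cube. At any time there are at most $H^{-1}(r/s)^{k'}$ full cubes of side $s$. So the new point is rejected with conditional probability at most $CH^{-1}\sum_s(s/r)^{k-k'}\leq1/2$. With probability at least $1-e^{-c\ell}$, at least $\ell/4$ points are retained.

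The counting measure $\sigma$ of the retained points satisfies $\sigma(B(y,s))\leq C(1+\ell(s/r)^{k'})$ for $\eps\leq s\leq4r$. By \eqref{eq:atom} and $k'>d-p$, we have $\W_{4r}^\sigma\leq C(\Lambda+\ell r^{p-d})^\alpha$. Since $\ell\gg\Lambda+\log n$, the Borel--Cantelli lemma gives, almost surely for large $n$,
\[\Cp_r(A)\geq\frac{c\,\ell}{\Lambda+\ell r^{p-d}}\geq cr^{d-p}.\]
Apply this at every point of a finite $r/4$-net of $F$. We obtain $\liminf_n\min_{y\in\Gamma_n}\gamma_n(y,r)\geq c$, with $c$ independent of $r$. Thus \eqref{eq:W} holds, and Theorems~\ref{thm:wiener} and~\ref{thm:consistency}(i) apply.
\end{proof}

\section{The Ill-Posed Case}\label{sec:ill}

\subsection{Necessity of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Let $h$ be the equilibrium potential of $A=\Gamma_n\cap B_R$, and let $\nu$ be the restriction of $\cL h$ to $A$. Comparison on $B_R\setminus A$ gives $u_n\geq b(1-h)$ on $B_R$. It remains to show that $\min_{B_r}h\leq CS_n(x;r,R)$.

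Let $s\in[r,R]$ be dyadic, and let $\phi$ be the minimizer that defines $\cp(A\cap B_s;B_s)$. Lemma~\ref{lem:cacc}(i) with $f=1-h$ gives $\sum w_{yz}\bar\phi^{\,p}|\nabla h|^p\leq C\cE(\phi)$. By H\"older's inequality,
\[\nu(B_s)\leq\cE(h,\phi^p)\leq p\sum w_{yz}\bar\phi^{\,p-1}|\nabla h|^{p-1}|\nabla\phi|\leq C\cE(\phi).\]
So $(s^{p-d}\nu(B_s))^\alpha\leq C\gamma_n(x,s)$, by Proposition~\ref{prop:cap}. With $K$ from Theorem~\ref{thm:wolff}, estimate \eqref{eq:weak} gives $\min_{B_{R/K}}h\leq C\gamma_n(x,R)$. The claim follows from \eqref{eq:wolfftrunc}, applied to $h$ with inner radius $r$ and outer radius $R/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiener}, necessity]
Suppose \eqref{eq:W} fails. Along a subsequence there are $y_n\in\Gamma_n$ and $r_n\to0$ with $S_n(y_n;r_n,1)$ bounded. After a further extraction, $y_n\to x$, $\Gamma_n\to F$, and $\gamma_n(y_n,2^{-j})\to\gamma^{(j)}$ for every $j$. Then $\sum_j\gamma^{(j)}<\infty$, and $F$ contains $x$ and at least one other point.

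Take $g(y)=|y-x|$ and suppose that \eqref{eq:nospikes} holds for this $g$. Along a further subsequence, $u_n$ converges uniformly to a continuous $u\geq0$ with $u=g$ on $F$. We claim that $u>0$ on $\bO\setminus\{x\}$. A zero $y\neq x$ of $u$ lies outside $F$, so $u_n$ is harmonic in a fixed ball around $y$ for large $n$. Lemma~\ref{lem:growth}(i) then forces $u$ to vanish near $y$. Thus the zero set of $u$ is open and closed in $\bO\setminus\{x\}$, which is connected because $d\geq2$. Since $u>0$ on $F\setminus\{x\}$, the claim follows.

Fix a dyadic $R\leq r_0$ with $C\sum_{2^{-j}\leq R}\gamma^{(j)}<1/2$, where $C$ is the constant of Theorem~\ref{thm:local}(ii). For some $b>0$ and all large $n$ we have $u_n\geq b$ outside $B(y_n,R)$. That theorem gives $\max_{B(y_n,r)}u_n\geq b/2$ for every small $r$ and all large $n$. This contradicts $u(x)=0$ and the continuity of $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}, necessity]
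In (i), uniform convergence to a continuous function implies \eqref{eq:nospikes} for that $g$, so Theorem~\ref{thm:wiener} applies.

For (ii), fix $x\in F$. Points have zero capacity when $p\leq d$, so $F'=F\setminus B(x,r_x)$ has positive capacity for some $r_x\in(0,r_0)$. For dyadic $s\leq r_x$, let $g$ be a cutoff equal to $1$ on $B_{s/2}$ and to $0$ outside $B_s$. Let $h$ be the equilibrium potential of $\Gamma_n\cap B_s$. Then $gh=g$ on $\Gamma_n$. By \eqref{eq:FK} and Proposition~\ref{prop:cap},
\[\cE_n(u_n)\leq\cE_n(gh)\leq C\cE_n(h)+Cs^{-p}\int h^p\dd\mu_n\leq C\Cp_s(\Gamma_n\cap B_s).\]
The limit $u_F$ equals $1$ q.e.\ on $F\cap B_{s/2}$ and $0$ q.e.\ on $F'$. By (C1), \eqref{eq:contP} and Proposition~\ref{prop:gamma},
\[C_p(F\cap B_{s/2})\leq C_x\,\cE_\infty(u_F)\leq C_x\liminf_{n\to\infty}\Cp_s(\Gamma_n\cap B_s),\]
with $C_x$ independent of $s$. Thus the limit in \eqref{eq:Wx} is infinite whenever the classical Wiener integral of $F$ at $x$ diverges. By (C3) this is so for quasi-every $x\in F$.
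\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
We use a maximal function argument familiar from continuum potential theory \cite[Section 6.3]{AH}. Suppose that $\sigma_n=N_n^{-1}\sum_{y\in\Gamma_n}\delta_y$ has mass at most $H$ along a subsequence. By \eqref{eq:W}, along a further subsequence there are a fixed dyadic $R$, a number $a>0$, and measures $\nu^n$ on $\Gamma_n$ of mass at least $a$, with $\W^{\nu^n}_{4R}\leq1$ on $\supp\nu^n$.

By the Besicovitch covering theorem, the points $y$ for which $\sigma_n(B(y,s))>T\nu^n(B(y,s))$ for some $s$ have $\nu^n$-measure at most $CH/T$. Taking $T=2CH/a$, we find $y_n\in\supp\nu^n$ with
\[\sigma_n(B(y_n,s))\leq T\nu^n(B(y_n,s))\qquad\text{for all }s>0.\]
Fix $s>0$. For large $n$, \eqref{eq:wolffdef} shows that every atom of a measure admissible at scale $s$ has mass at most $C/N_n$, with $C$ independent of $s$. (When $p=d$, use $\log(4s/\eps)\geq\frac12\log(1/\eps)$.) Hence $\Cp_s(\Gamma_n\cap B(y_n,s))\leq C\sigma_n(B(y_n,s))$. For each $r>0$ and large $n$ we deduce
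\[S_n(y_n;r,R)\leq CT^\alpha\,\W_{4R}^{\nu^n}(y_n)\leq CT^\alpha,\]
which contradicts \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}, necessity]
Almost surely $\Gamma_n\to F$ and $|\Gamma_n|\leq2m_n$ for large $n$. Since $k>0$, the upper bound on $Q_n$ shows that $F$ is not a single point. So it suffices to show that \eqref{eq:W} fails. If $m_n/N_n\not\to\infty$, this follows from Theorem~\ref{thm:count}(i).

Let $k\leq d-p$. By the lower bound on $Q_n$, for $Ch_n\leq s\leq1$ the set $\Gamma_n$ splits into at most $Cs^{-k}$ pieces $E_i$ of diameter less than $s$. Let $\nu$ be a measure on $\Gamma_n$ of mass $a>0$ that is admissible at a scale $r\leq1$. By Jensen's inequality,
\[\int\nu(B(y,s))^\alpha\dd\nu(y)\geq\sum_i\nu(E_i)^{1+\alpha}\geq c\,a^{1+\alpha}s^{k\alpha}.\]
Integrating $\W^\nu_{4r}\leq1$ against $\nu$ gives $a^\alpha\int_{Ch_n}^rs^{(k+p-d)\alpha}\,\mathrm{d}s/s\leq C$. The integral diverges as $n\to\infty$. Hence $\gamma_n(x,r)\to0$ uniformly in $x$ for each $r$, and \eqref{eq:W} fails.
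\end{proof}

\subsection{The limit at the critical rate}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By \eqref{eq:kato} and Fatou's lemma, $\int_0^1(s^{p-d}\nu(B(x,s)))^\alpha\,\mathrm{d}s/s$ is bounded on $\bO$. By (C4), $\nu$ does not charge sets of zero capacity, so $\mathcal J$ is well defined. It is strictly convex because $\nu\neq0$ and $\Omega$ is connected.

We have $|u_n|\leq\|g\|_\infty$ and $\cE_n(u_n)\leq\cE_n(g\one_{\Gamma_n})\leq C\nu_n(\bO)\leq C$. Let $u$ be the $\TLp$ limit of a subsequence. We show in three steps that $u$ minimizes $\mathcal J$.

1. \emph{Moving the mass to the neighbors of the labels.} Define the measure $\pi_n(x,y)=2w_{xy}\one_{\Gamma_n}(x)$ on pairs. Its first marginal is $\nu_n$. Its second marginal $\hat\nu_n$ satisfies
\[n\eps^p\hat\nu_n(y)\leq C\eps^{p-d}\nu_n(B(y,2\eps)),\qquad\hat\nu_n(B(y,s))\leq\nu_n(B(y,3s))\quad\text{for }s\geq\eps .\]
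Put $\xi_n(r)=\max_{\Omega_n}\W_{4r}^{\hat\nu_n}$. These bounds and \eqref{eq:kato} give $\lim_{r\to0}\limsup_n\xi_n(r)=0$. In particular $n\eps^p\max_y\hat\nu_n(y)\to0$. Since $|\Gamma_n|\leq Cn\eps^p$, we get
\begin{equation}\label{eq:labellabel}
\pi_n(\Gamma_n\times\Gamma_n)=\hat\nu_n(\Gamma_n)\to0 .
\end{equation}
Moreover, \eqref{eq:capdef} and Proposition~\ref{prop:cap} give
\begin{equation}\label{eq:trace}
\hat\nu_n(E)\leq C\xi_n(r)^{p-1}\cp(E;B(z,r))\qquad\text{for }E\subset B(z,r).
\end{equation}

2. \emph{Convergence on the neighbors of the labels.} Let $A_r^n(y)$ be the $\mu_n$-average of $u_n$ over $B(y,r)$. Let $A_r(y)$ be the $\rho$-weighted average of $u$ over $\Omega\cap B(y,r)$. The function $A_r$ is continuous. Since $u_n$ is bounded and $u_n\mu_n\to u\rho\dd x$ weakly, $A_r^n\to A_r$ uniformly on $\bO$. We claim that
\begin{equation}\label{eq:traceconv}
\lim_{r\to0}\limsup_{n\to\infty}\int|u_n(y)-A_r(x)|^p\dd\pi_n(x,y)=0 .
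\end{equation}
Let $\{z_i\}$ be a maximal $r$-separated subset of $\bO$. Let $b_i$ be the constant of Lemma~\ref{lem:poincare} for $u_n$ on $B(z_i,4r)$, and let $e_i=\cE_n(u_n;B(z_i,4K_0r))$. Then $\sum_ie_i\leq C$. For $t>0$, cutting off $|u_n-b_i|/t$ outside $B(z_i,2r)$ and using \eqref{eq:P} shows that $\{|u_n-b_i|>t\}\cap B(z_i,r)$ has variational capacity at most $Ct^{-p}e_i$. By \eqref{eq:P} we also have $|A_r^n-b_i|^p\leq Cr^{p-d}e_i$ on $B(z_i,r)$. So $\{|A_r^n-b_i|>t\}\cap B(z_i,r)$ is either empty or has capacity at most $Cr^{d-p}\leq Ct^{-p}e_i$. Summing \eqref{eq:trace} over $i$ gives
\[\hat\nu_n\big(\{|u_n-A_r^n|>2t\}\big)\leq Ct^{-p}\xi_n(r)^{p-1}.\]
All functions involved are bounded, and $|x-y|<2\eps$ on the support of $\pi_n$. This proves \eqref{eq:traceconv}.

3. \emph{Splitting the energy.} Let $\tilde u_n=u_n$ off $\Gamma_n$. For $x\in\Gamma_n$, let $\tilde u_n(x)$ be the average of $u_n(y)$ with weights $w_{xy}$. Then $\tilde u_n\to u$ in $\TLp$, because $|\Gamma_n|/n\to0$. By (C1), $A_r\to u$ $\nu$-almost everywhere as $r\to0$. Hence \eqref{eq:traceconv} and Jensen's inequality give
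\[\int|\tilde u_n(x)-u_n(y)|^p\dd\pi_n\to0,\qquad\int|g(x)-u_n(y)|^p\dd\pi_n\to\int|g-u|^p\dd\nu .\]
The energies of $u_n$ and $\tilde u_n$ differ only on edges that meet $\Gamma_n$, and edges with both ends in $\Gamma_n$ are negligible by \eqref{eq:labellabel}. Therefore
\[\cE_n(u_n)=\cE_n(\tilde u_n)+\int|u-g|^p\dd\nu+o(1),\]
and Proposition~\ref{prop:gamma} gives $\mathcal J(u)\leq\liminf_n\cE_n(u_n)$.

If $v$ is Lipschitz, the function equal to $g$ on $\Gamma_n$ and to $v$ elsewhere is a competitor in \eqref{eq:problem}. So
\[\cE_n(u_n)\leq\cE_n(v)+\int|g(x)-v(y)|^p\dd\pi_n+o(1),\]
and $\mathcal J(u)\leq\mathcal J(v)$. For general $v\in\mathrm{W}^{1,p}(\Omega)$, truncation at $\pm\|g\|_\infty$ does not increase $\mathcal J$. The truncated function is a limit, in $\mathrm{W}^{1,p}$ and q.e., of uniformly bounded Lipschitz functions. By dominated convergence, $\mathcal J(u)\leq\mathcal J(v)$. Thus $u$ is the minimizer, and the whole sequence converges.
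\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robin}]
By Bernstein's inequality and the smoothness of $\partial\Omega$, almost surely and uniformly over $x\in\Omega_n$,
\[n\eps^pD(x)=2\rho(x)\int_{\{z_d>-\dist(x,\partial\Omega)/\eps\}}\eta(|z|)\dd z+o(1).\]
The labels have intensity $n\beta_n\rho\dd x$ on the boundary layer, and their expected number is of order $n\eps^p\gg\log n$. Apply Bernstein's inequality to a countable dense set of test functions, and integrate in normal coordinates. This shows that, almost surely, $\nu_n$ converges weakly to $2\kappa a_\tau\rho^2$ times surface measure on $\partial\Omega$.

Chernoff's inequality and a union bound over a net of balls give, almost surely for large $n$,
\[\nu_n(B(x,s))\leq C\Big(s^{d-1}+\frac{\log n}{n\eps^p}\Big)\qquad\text{for all }x\in\bO,\ s\geq\eps .\]
For $r\leq1$ the integral in \eqref{eq:kato} is therefore at most
\[Cr+C\Big(\frac{\log n}{n\eps^p}\Big)^\alpha\int_\eps^1s^{(p-d)\alpha}\frac{\mathrm{d}s}s .\]
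The second term is $O((\log n/(n\eps^d))^\alpha)$ if $p<d$, and $O((\log^dn/(n\eps^p))^\alpha)$ if $p\geq d$. It tends to zero, so Theorem~\ref{thm:critical} applies. The Robin problem is the Euler--Lagrange equation of $\mathcal J$.
\end{proof}

\section{Conclusions}\label{sec:conc}

On geometric graphs above the connectivity scale, and for label sets that do not shrink to a point, the formation of spikes in $p$-Laplacian learning is decided by the series \eqref{eq:wienersum}. Its capacity accounts for two obstructions. The continuum part detects label sets that are too thin or too clustered. The self-interaction detects label sets with too few points, and it explains why the two models of \cite{CST} share the threshold $n\eps^p$.

We have not proved sharp rates of convergence. In Model $(F,k)$ with $p=2$, our lower bound on the capacity saturates at the length $(n\eps^2/m_n)^{1/(k+2-d)}$. For the two models of \cite{CST} this length is $\eps/\sqrt\beta$ and $\eps^2/(\beta\delta)$, which are, up to a logarithm, the rates obtained there for large length scales. It would be interesting to know how it governs the error for general $F$. We have also not identified the critical limits when the non-clustering condition \eqref{eq:kato} fails.

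\appendix

\section{Sobolev Capacity and \texorpdfstring{$\TLp$}{TLp} Convergence}\label{sec:app}

The capacity $C_p(E)$ is the infimum of $\|f\|^p_{\mathrm{W}^{1,p}(\R^d)}$ over functions with $f\geq1$ near $E$. We use the following facts, which can all be found in \cite{AH}. The last two are due to Hedberg and Wolff \cite{HW}.
\begin{enumerate}
\item[(C1)] Quasi-every point is a Lebesgue point of $f\in\mathrm{W}^{1,p}(\R^d)$. With these values, $C_p(\{|f|\geq t\})\leq Ct^{-p}\|f\|^p_{\mathrm{W}^{1,p}}$. A sequence that converges in $\mathrm{W}^{1,p}$ has a subsequence that converges q.e.
\item[(C2)] If $f\in\mathrm{W}^{1,p}(\R^d)$ vanishes q.e.\ on a closed set $F$, then $f$ is a limit in $\mathrm{W}^{1,p}$ of smooth functions that vanish near $F$.
\item[(C3)] If $1<p\leq d$, then $\int_0^1(s^{p-d}C_p(F\cap B(x,s)))^\alpha\,\mathrm{d}s/s=\infty$ for quasi-every $x\in F$.
\item[(C4)] If $\nu$ is a finite measure with compact support and $\int_0^1(s^{p-d}\nu(B(x,s)))^\alpha\,\mathrm{d}s/s$ is bounded on $\supp\nu$, then $\nu$ vanishes on sets of zero capacity.
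\end{enumerate}
By extension to $\R^d$, a function $v\in\mathrm{W}^{1,p}(\Omega)$ has values q.e.\ on $\bO$, and they are the limits of its averages over $\Omega\cap B(x,r)$. Suppose $v=0$ q.e.\ on a set $F'\subset\bO$ with $C_p(F')>0$. Applying (C1) and Poincar\'e's inequality to $v$ minus its mean gives
\begin{equation}\label{eq:contP}
\|v\|_{\mathrm{W}^{1,p}(\Omega)}\leq C_{F'}\|\nabla v\|_{\mathrm{L}^p(\Omega)}.
\end{equation}
This also gives the existence and uniqueness of $u_F$.

Following Garc\'ia Trillos and Slep\v{c}ev \cite{GTS}, we say that $f_n:\Omega_n\to\R$ converges to $f$ in $\TLp$ if there are couplings of $\mu_n$ and $\rho\dd y$ under which the mean of $|x-y|^p+|f_n(x)-f(y)|^p$ tends to zero. The next result is \cite[Theorem 4.7]{ST}, with the scaling for $d=2$ supplied by \cite[Proposition B.4]{CST}. Part (iii) is the recovery sequence used in the proof of the latter.

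\begin{proposition}\label{prop:gamma}
Assume {\bf (A1,2,4)}. With probability one the following hold, also along subsequences.
\begin{enumerate}[(i)]
\item If $\|f_n\|_{\mathrm{L}^p(\mu_n)}$ and $\cE_n(f_n)$ are bounded, then $(f_n)$ is precompact in $\TLp$ and its limit points lie in $\mathrm{W}^{1,p}(\Omega)$.
\item If $f_n\to f$ in $\TLp$, then $\cE_\infty(f)\leq\liminf_n\cE_n(f_n)$.
\item If $f$ is Lipschitz, then $\limsup_n\cE_n(f)\leq\cE_\infty(f)$.
\end{enumerate}
\end{proposition}

\end{document}
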